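# The Price of Independence for Permutations

Claude

*Autonomous unpublished manuscript*

## Abstract

Tracking which of $n$ objects is on which of $n$ tracks calls for a posterior over $n!$ permutations. Practical filters keep low-order marginals or split the objects into independent groups. We ask how much an efficient filter must lose against exact inference, and we answer the question for logarithmic loss. If each mixing event involves at most $k$ tracks, a filter that stores $n^2$ numbers and treats identities as independent incurs at most $k$ times the loss of the exact Bayesian filter. This holds unconditionally, for every observation sequence of every length. We then prove that no polynomial-time filter achieves a factor $k-\varepsilon$, unless stochastic block models can be detected arbitrarily far below the Kesten–Stigum threshold. For pairwise swaps, the factor 2 is also optimal in expectation, assuming that random subgraph isomorphism is hard.

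## 1 Introduction

In *identity management*, a tracker follows $n$ anonymous tracks and tries to say who is on each. When Alice and Bob pass close to one another, their tracks may be exchanged, and a sensor only occasionally supplies evidence about identity. The exact posterior is a distribution on the symmetric group $S_n$, which is far too large to store.

Two ways of compressing it have been influential. One keeps low-order marginals, either as a belief matrix (Shin et al., 2003) or as low-frequency Fourier coefficients (Kondor et al., 2007; Huang et al., 2009b). The other, developed by Huang, Guestrin, Jiang and Guibas (2009a), splits the distribution into independent cliques and joins them when they interact. Their Join and Split operations are exact on independent distributions, and the resulting adaptive filter performs well on tracking data. This leaves two questions.

- Conditioning and splitting introduce errors, which later steps may amplify. Is any compact filter accurate over an arbitrarily long run?
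- Higher orders and larger cliques take more time. Can a polynomial amount of extra time bring us arbitrarily close to exact inference?

General results on approximate filtering do not settle these questions. Boyen and Koller (1998) assume contracting dynamics and a small error at each projection. Rebeschini and van Handel (2015) assume weak interactions. Helmbold and Warmuth (2009) analyze multiplicative updates with Sinkhorn balancing, but compete with one fixed permutation. We know of no earlier constant-factor guarantee against the exact filter for arbitrary mixing events.

For events involving at most $k$ tracks, we contribute the following.

- We prove that a first-order belief matrix filter has at most $k$ times the log loss of the exact filter (Theorem 3). We assume nothing about mixing rates, observation rates or near-independence.
- We bound the total cost of splitting identities into cliques by the entropy of the events that cross between cliques (Proposition 5).
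- We prove that the factor $k$ is optimal among *all* polynomial-time filters, under a weak form of the Kesten–Stigum conjecture (Theorem 7). For $k=2$, a second hypothesis gives optimality even on data drawn from the model (Theorem 9).
- We derive guarantees on posterior marginals and labeling accuracy (Corollary 10).

## 2 Filtering over permutations

Let $\sigma(i)$ be the track of identity $i$. Initially $\sigma$ is the identity permutation. We fix $k\ge2$. Logarithms are natural, and $H$ and $I$ denote entropy and mutual information.

**Definition 1.** A *$k$-schedule* is a finite list of steps of three kinds, each specified by a table of rational numbers and using fresh randomness.

- A *mixing event* draws a hidden permutation $\pi$ of a given set of at most $k$ tracks, from a given distribution, and replaces $\sigma$ by $\pi\circ\sigma$.
- An *observation of identity $i$* has outcome $o$ with probability $\ell(o\mid\sigma(i))$.
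- An *observation of track $j$* has outcome $o$ with probability $\ell(o\mid\sigma^{-1}(j))$.

The channel $\ell$ may change from step to step. We write $X=(\pi_1,\pi_2,\dots)$ for the mixing permutations and $Y$ for the sequence of outcomes. The likelihood is $\Lambda(y\mid X)$, so $P(y)=\mathbb E_X\Lambda(y\mid X)$.

Pairwise events can shuffle any $w$ tracks exactly uniformly (Angel and Holroyd, 2018). For $j=1,\dots,w-1$, swap tracks $j$ and $j+1$ with probability $j/(j+1)$. This puts a uniformly chosen occupant on track $w$, and we then recurse on the other tracks. In particular, Definition 1 covers a uniform prior.

**Filters and their loss.** A *filter* receives the schedule and the outcomes so far, and returns a distribution for the next outcome. The product of its successive predictions is a probability distribution $Q(y)$, and its *loss* is $-\log Q(y)$. The exact Bayesian filter has $Q=P$ and minimizes expected loss.

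**Definition 2.** A filter is *$\alpha$-competitive* if there is a constant $C$ such that
$$-\log Q(y)\le-\alpha\log P(y)+Cn$$
for every $k$-schedule and every $y$ with $P(y)>0$. It is *$\alpha$-competitive on average* if, for every $k$-schedule, this inequality holds in expectation over $y\sim P$. For a randomized filter, we average the left side over its random bits.

Our algorithm needs neither the slack $Cn$ nor knowledge of future steps. Our lower bounds allow both.

## 3 First-order filtering

Algorithm 1 maintains a row-stochastic matrix $B$, whose entry $B_{ij}$ is the belief that identity $i$ is on track $j$. It is a version of the belief matrix method of Shin et al. (2003), in which Sinkhorn balancing is optional. It stores as many numbers as a first-order Fourier filter, although it conditions differently.

**Algorithm 1:** The first-order filter.

```
B ← identity matrix
foreach step do
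    mixing event π:
        B(i,j) ← Σ_j' B(i,j') Pr[π(j') = j]   for all i, j
    observation of identity i:
        predict q(o) = Σ_j B(i,j) ℓ(o|j), and receive o
        multiply each B(i,j) by ℓ(o|j), and normalize row i
    observation of track j:
        predict q(o) = Σ_i B(i,j) ℓ(o|i) / Σ_i B(i,j), and receive o
        multiply each B(i,j) by ℓ(o|i), and normalize column j
        normalize every row
    optionally, any number of times:
        normalize every column, then every row
```

With identity observations only and no balancing, the algorithm tracks each identity independently of all the others. The first-order criterion of Huang et al. (2009a, Lemma 2) shows that such a factorization is exact only when $\sigma$ is known with certainty. Its cost is nevertheless bounded.

**Theorem 3.** *For every $k$-schedule and every $y$ with $P(y)>0$, Algorithm 1 satisfies*
$$Q(y)\ \ge\ \Big(\mathbb E_X\,\Lambda(y\mid X)^{1/k}\Big)^k. \tag{3.1}$$
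*Consequently:*

*(a)* $-\log Q(y)\le-k\log P(y)$.

*(b)* $\mathbb E[-\log Q(Y)]-H(Y\mid X)\le k\,\big(H(Y)-H(Y\mid X)\big)$.

Part (b) matters when sensors are very noisy. It says that the factor $k$ survives after we subtract the loss of an oracle that sees the true permutation.

The proof rests on an inequality that every step preserves. At a given point in the schedule, let $\Lambda$ be the likelihood of the outcomes so far, and let $Q$ be the product of the probabilities the algorithm assigned to them. With the outcomes fixed, define for each nonnegative $n\times n$ matrix $F$
$$\Phi(F)=\Big(\mathbb E_X\Big[\Big(\Lambda\prod_iF_{i\sigma(i)}\Big)^{1/k}\Big]\Big)^k,$$
where $\sigma$ is the current permutation.

**Lemma 4.** *As long as the outcomes have positive probability, Algorithm 1 never divides by zero, and for every nonnegative $F$,*
$$\Phi(F)\ \le\ Q\prod_i\sum_jB_{ij}F_{ij}. \tag{3.2}$$

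For $k=2$, a uniform $\sigma$ and no observations, (3.2) is the permanent inequality of Carlen et al. (2006). Our mixing step uses the idea behind their inequality and that of Finner (1992). The use of the arithmetic–geometric mean inequality to control normalization follows Linial et al. (2000).

*Proof.* Initially (3.2) is an equality. We use primes for quantities after a step.

*Mixing.* Put $\tilde F_{ij}=\mathbb E_\pi F_{i\pi(j)}$. For fixed $\sigma$, at most $k$ of the factors $F_{i\pi(\sigma(i))}$ depend on $\pi$. Hölder's inequality therefore gives
$$\mathbb E_\pi\prod_iF_{i\pi(\sigma(i))}^{1/k}\le\prod_i\tilde F_{i\sigma(i)}^{1/k}.$$
Thus $\Phi'(F)\le\Phi(\tilde F)$. Now apply (3.2) to $\tilde F$, and use $\sum_jB_{ij}\tilde F_{ij}=\sum_jB'_{ij}F_{ij}$.

*Observing identity $i$.* Obtain $\tilde F$ by multiplying each entry $F_{ij}$ of row $i$ by $\ell(o\mid j)$. Then $\Phi'(F)=\Phi(\tilde F)$, and $\sum_jB_{ij}\tilde F_{ij}=q(o)\sum_jB'_{ij}F_{ij}$. The other rows are unchanged and $Q'=Qq(o)$, so (3.2) is preserved.

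*Observing track $j$.* Let $s=\sum_iB_{ij}$ and $z=\sum_iB_{ij}\ell(o\mid i)$, so that $q(o)=z/s$. Obtain $\tilde F$ and $\tilde B$ by multiplying the $i$th entry of column $j$ by $\ell(o\mid i)/z$, for each $i$. Exactly one identity occupies track $j$, so $\Phi'(F)=z\,\Phi(\tilde F)$. If $R_i$ are the row sums of $\tilde B$, then (3.2) gives
$$\Phi'(F)\le Q\,z\Big(\prod_iR_i\Big)\prod_i\sum_{j'}B'_{ij'}F_{ij'}.$$
Column $j$ of $\tilde B$ sums to 1, so $\sum_iR_i=n+1-s$. Using $x\le e^{x-1}$ twice,
$$z\prod_iR_i\le q(o)\,s\,e^{1-s}\le q(o).$$

*Balancing.* Let $s_j$ be the column sums of $B$, and let $R_i$ be the row sums after the columns are normalized. Applying (3.2) to $(F_{ij}/s_j)$ gives (3.2) for $B'$, with an extra factor $\prod_js_j\prod_iR_i$ on the right. Both families sum to $n$, so this factor is at most 1.

*Denominators.* Before an observation or a balancing step, choose a permutation $\sigma$ that has positive probability jointly with all the outcomes, including the new one. Applying (3.2) to its permutation matrix shows that $B_{i\sigma(i)}>0$ for all $i$. The step multiplies these entries by positive numbers, so all the sums by which we divide are positive. ∎

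*Proof of Theorem 3.* Taking $F$ to be the all-ones matrix gives (3.1). Since $\Lambda\le1$, we have $\Lambda^{1/k}\ge\Lambda$, which gives (a). For (b), write $\mathbb E_X\Lambda^{1/k}=P(y)\,\mathbb E[\Lambda^{1/k-1}\mid Y=y]$. By Jensen's inequality,
$$-\log Q(y)\le-k\log P(y)-(k-1)\,\mathbb E[-\log\Lambda\mid Y=y].$$
Averaging over $y$ gives (b). ∎

**Running time and precision.** Without the optional balancing, an update takes $O(n^2)$ arithmetic operations. Each step shrinks the smallest nonzero entry of $B$ by at most a factor $2n/p_{\min}$, where $p_{\min}$ is the smallest positive probability in the schedule. By (3.2), rounding $B$ to a row-stochastic matrix that is entrywise at least $e^{-\delta}B$ adds at most $n\delta$ to the loss bound. Polynomially many bits therefore keep the total additive error below 1.

## 4 The cost of splitting

Between complete independence and exact inference lie filters that keep larger cliques. Suppose that all observations are of identities, and fix a partition of the identities into cliques. The positions of a clique $A$ form a Markov chain with at most $n^{|A|}$ states. We can filter this chain exactly using its own observations $Y_A$, which gives $Q(y)=\prod_AP(y_A)$.

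**Proposition 5.** *Let $\kappa_t$ be the number of cliques with a member on the tracks of the $t$th mixing event. Then*
$$\mathbb E[-\log Q(Y)]-H(Y)\le\sum_t\mathbb E[\kappa_t-1]\,H(\pi_t).$$

*Proof.* The $Y_A$ are independent given $X$, so the left side equals $\sum_AI(X;Y_A)-I(X;Y)$. Expand each term by the chain rule over $t$, and condition on a value $x$ of $(\pi_1,\dots,\pi_{t-1})$. This determines which cliques are present at event $t$. For an absent clique, $I(\pi_t;Y_A\mid x)=0$. For a present one, $I(\pi_t;Y_A\mid x)\le I(\pi_t;Y\mid x)$. The contribution is therefore at most $(\kappa_t-1)I(\pi_t;Y\mid x)\le(\kappa_t-1)H(\pi_t)$. ∎

The loss thus comes from paying several times for the same event. Suppose Alice and Bob swap with probability $1/2$, and we then observe both. The exact filter pays $\log2$, while the fully split filter pays $2\log2$. Joining Alice and Bob repairs this example, and one might hope that a good adaptive choice of cliques and orders would repair them all.

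## 5 Limits of higher-order filtering

We now rule out such an improvement for every polynomial-time filter, whatever its representation. Some complexity assumption is needed, because the exact filter is computable with a $\#P$ oracle.

### 5.1 Arbitrary observation sequences

Let $M$ be a symmetric stochastic $D\times D$ matrix. The *stochastic block model* $\mathrm{SBM}(n,d,M)$ gives $n$ vertices independent uniform labels $x_a\in[D]$. It then joins each pair $a,b$ independently with probability $dD\,M(x_a,x_b)/n$. Let $\lambda(M)$ be the largest modulus of an eigenvalue of $M$ on the orthogonal complement of the constants. A test *distinguishes* two models if both of its error probabilities tend to zero.

**Hypothesis 6.** *For every integer $d\ge1$ there is a $\lambda>0$ with the following property. For every fixed $M$ with positive rational entries and $\lambda(M)\le\lambda$, no randomized polynomial-time test distinguishes $\mathrm{SBM}(n,d,M)$ from $G(n,d/n)$.*

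The Kesten–Stigum conjecture, which originates with Decelle et al. (2011), predicts that any $\lambda<d^{-1/2}$ works. Kunisky (2024, Theorem 1.16) proves the corresponding lower bound, for general $M$, against functions of coordinate degree $O(n/\log n)$. We need only some positive $\lambda$.

**Theorem 7.** *Assume Hypothesis 6. For every $k\ge2$ and $\varepsilon>0$, no randomized polynomial-time filter is $(k-\varepsilon)$-competitive. This holds even for schedules consisting of $O(n)$ mixing events followed by one noiseless observation of the track of each identity.*

The proof is in Appendix A. We turn stars in the input graph into $k$-cycles that move identities between blocks of $W$ tracks. For a random graph, each cycle takes about $k\log W$ nats to describe. For a block model, one participant almost determines the others through their hidden labels, so the exact filter pays only about $\log W$. A filter that beats the factor $k$ would tell the two cases apart.

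Turning a predictor into a distinguisher for a random structure is an established strategy (Daniely et al., 2014; Sharan et al., 2018). The work here is to realize it using only mixing events on $k$ tracks, with no loss in the constant.

### 5.2 Observations drawn from the model

Theorem 7 leaves open whether a filter could do better on typical data. For pairwise swaps, we address this with a second reduction.

Fix a rational $\gamma\in(0,1)$. Let $r=\lceil N^\gamma\rceil$, $g=\lceil\log N\rceil$ and $\Gamma\sim G(N,r/N)$. In the *planted* case, $G$ is obtained by keeping each edge of $\Gamma$ independently with probability $g/r$ and relabeling the vertices uniformly at random. In the *null* case, $G\sim G(N,g/N)$ is independent of $\Gamma$.

**Hypothesis 8.** *For every such $\gamma$, no randomized polynomial-time test given $(\Gamma,G)$ distinguishes the two cases.*

This is the subgraph case of asymmetric graph alignment, which Maier and Massoulié (2025) study at constant degree. The squared edge correlation is at most $g/r=N^{-\gamma+o(1)}$. For graphs of equal density, Mao et al. (2021, Section 2.3) conjecture hardness already at inverse polylogarithmic correlation, on the basis of a low-degree calculation. That calculation depends only on the correlation, so it also applies here. Hypothesis 8 is the unequal-density analogue of their conjecture, at a much smaller correlation.

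**Theorem 9.** *Assume Hypothesis 8. For $k=2$ and every $\varepsilon>0$, no randomized polynomial-time filter is $(2-\varepsilon)$-competitive on average. This holds even when each observation reports, without noise, which half of the tracks contains a given identity.*

The proof is in Appendix B.

## 6 Example: labeling randomly revealed identities

Huang et al. (2009a) let identities reveal themselves at random, and they measure labeling accuracy. Log loss controls accuracy in a setting of this kind.

Suppose each observation picks a fresh uniform identity and reveals its track. Just before observation $t$, let $P_{t,i}$ be the exact posterior marginal of $\sigma(i)$, and let $B_{t,i}$ be row $i$ of $B$. A bar denotes the expectation averaged over $t$ and $i$. Let $\mathrm{err}$ and $\mathrm{err}^*$ be the average error probabilities of guessing $\sigma(i)$ by the largest entry of $B_{t,i}$ and of $P_{t,i}$, respectively.

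**Corollary 10.** *For every sequence of mixing events on at most $k$ tracks,*
$$\overline{\mathrm{KL}(P_{t,i}\,\|\,B_{t,i})}\le(k-1)\,\overline{H(P_{t,i})},\qquad \mathrm{err}\le k\big(h_2(\mathrm{err}^*)+\mathrm{err}^*\log_2n\big),$$
*where $h_2$ is binary entropy in bits.*

*Proof.* Apply Theorem 3(a) to each sequence of chosen identities, and average. The loss per observation is $\overline H$ for the exact filter and $\overline H+\overline{\mathrm{KL}}$ for Algorithm 1. This gives the first bound. A wrong guess means that the true track had belief at most $1/2$, so $\mathrm{err}\cdot\log2\le k\overline H$. Fano's inequality and concavity give the second bound. ∎

Sharply peaked posteriors are the difficult case for bandlimited approximations. Corollary 10 shows that a first-order filter follows their marginals closely on average, even though it never represents the correlations between identities.

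## 7 Conclusion

Treating identities as independent costs at most a factor equal to the number of tracks in a mixing event. Under Hypothesis 6, no efficient filter has a better worst-case factor. In particular, neither a higher fixed Fourier order nor a polynomial-time policy for joining and splitting can improve on the factor 2 for pairwise swaps.

The lower bounds are conditional, and they concern the worst schedule. Larger cliques can still help when few events cross between them, as Proposition 5 shows. It remains open which geometric restrictions on the schedule allow an efficient filter to approach the factor 1.

## Appendix A: Proof of Theorem 7

Both reductions use the following counting fact. Once the schedule and the filter's random bits are fixed, $Q$ is a probability distribution, so
$$\#\{y:-\log Q(y)\le\theta\}\le e^\theta. \tag{A.1}$$

Suppose that a polynomial-time filter is $(k-\varepsilon)$-competitive with additive constant $C$. We may take $\varepsilon\in(0,1)$ rational.

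**Constants.** Put
$$L=\lceil18k/\varepsilon\rceil,\qquad d=10kL,\qquad c=d^2,\qquad\eta=1/(2d),$$
and take $\lambda$ from Hypothesis 6. There is an $r$ such that, for infinitely many $D$, some $r$-regular graph on $D$ vertices has a normalized adjacency matrix $A$ with $\lambda(A)\le\lambda$ (see Hoory et al., 2006). Fix such a $D$, sufficiently large in terms of all the preceding constants. Set
$$M(u,v)=(1-\eta)A(u,v)+\eta/D,$$
$$W=cD,\qquad\Delta=12kdW,\qquad m=Ln,\qquad\theta=(k-\varepsilon/2)\,m\log W.$$
The matrix $M$ is positive and $\lambda(M)\le\lambda$. We will distinguish $\mathrm{SBM}(n,d,M)$ from $G(n,d/n)$.

We assume that $W$ divides $n$. Otherwise we discard fewer than $W$ vertices, which affects none of the estimates. Identify vertices, identities and tracks with $[n]$, and divide $[n]$ into fixed *blocks* of size $W$. Give each track $j$ a label $u(j)\in[D]$, using each label $c$ times in each block.

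**Stars and shadows.** A *star* is a tuple $(a_1,\dots,a_k)$ of vertices from distinct blocks. Its edges are $\{a_1,a_s\}$ for $s\ge2$, and its *shadow* is the corresponding tuple of blocks.

A set of $m$ shadows defines a multigraph on the blocks with $(k-1)m$ edges. Call the set *admissible* if this multigraph has maximum degree at most $12dW$ and no cycle of length at most $4\Delta$. Throughout, loops and pairs of parallel edges count as cycles.

In an admissible set, each shadow shares a block with fewer than $\Delta$ others. Color the shadows greedily in lexicographic order with $\Delta$ colors, so that shadows sharing a block get different colors. Number them $1,\dots,m$ by color, breaking ties lexicographically. This numbering depends only on the set.

Given stars $(a_{t,1},\dots,a_{t,k})$ with these shadows, define permutations
$$\tau_t=(a_{t,1}\ a_{t,2}\ \cdots\ a_{t,k}),\qquad y=\tau_m\circ\dots\circ\tau_1. \tag{A.2}$$

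**Lemma 11.** *An admissible set of shadows and the permutation $y$ together determine the stars.*

*Proof.* Follow an identity $i$ as $\tau_1,\tau_2,\dots$ are applied to its position. Two successive cycles that move it share a block, so their colors strictly increase. It therefore moves at most $\Delta$ times.

Each move goes between two blocks of a shadow, which are joined by one or two edges of that shadow. Different shadows have disjoint edges. The moves thus trace a walk with no repeated edge, of length at most $2\Delta$, from the block of $i$ to the block of $y(i)$. As there is no cycle of length at most $4\Delta$, this walk is the unique path of length at most $2\Delta$ between its ends.

Hence $y$ determines which cycles move $i$, and out of which blocks. Suppose inductively that $\tau_1,\dots,\tau_{t-1}$ are known. Exactly one identity $i$ is moved by $\tau_t$ out of the $s$th block of shadow $t$, and then $a_{t,s}=\tau_{t-1}\circ\dots\circ\tau_1(i)$. ∎

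**The schedule.** An admissible set of shadows defines the following $k$-schedule, which has $O(n)$ steps.

1. Shuffle each block uniformly.
2. For $t=1,\dots,m$, go through all tuples $(j_1,\dots,j_k)$ with $j_s$ in the $s$th block of shadow $t$. For each tuple, apply the cycle $(j_1\ \cdots\ j_k)$ with probability
$$\omega(j_1,\dots,j_k)=\frac1{2W}\prod_{s=2}^k\frac{M(u(j_1),u(j_s))}{c}.$$
3. Shuffle each block uniformly.
4. Reveal the track of each identity.

For each $t$, the probabilities in step 2 sum to $1/2$. The outcome sequence is the final permutation.

**The test.** Given a graph $G$, delete all edges at vertices of degree greater than $12d$. Next delete all edges that lie on a cycle of length at most $4\Delta$ once the blocks are contracted. From the remainder, greedily extract $m$ edge-disjoint stars, and reject if this fails. Their shadows are distinct and form an admissible set.

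Run the filter $n$ times, with independent random bits, on the schedule of these shadows and the outcome $y$ from (A.2). Accept if some run has loss at most $\theta$. The test takes polynomial time.

**The null case.** Let $G\sim G(n,d/n)$, and fix the $n$ strings of random bits. There are at most $(n/W)^{km}/m!$ admissible sets. For each of them, (A.1) and Lemma 11 show that at most $ne^\theta$ choices of stars lead to acceptance. Each choice has $(k-1)m$ distinct edges. A union bound and $n^m/m!\le e^n$ give
$$\Pr[\text{accept}]\le\frac{(n/W)^{km}}{m!}\,ne^\theta\Big(\frac dn\Big)^{(k-1)m}\le ne^n\big(d^{k-1}W^{-\varepsilon/2}\big)^m.$$
For $D$ large we have $d^{k-1}W^{-\varepsilon/2}\le e^{-2}$, so this is at most $ne^{-n}$.

**The planted case: extraction succeeds.** Let $G\sim\mathrm{SBM}(n,d,M)$. With high probability, $G$ has $(d/2+o(1))n$ edges and
$$\sum_a\deg(a)^2=(d^2+d+o(1))n\le3d^2n.$$
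Both statements follow from Chebyshev's inequality, since the numbers of edges and of two-edge paths have variance $O(n)$. The first deletion therefore removes at most $3d^2n/(12d)=dn/4$ edges.

The expected number of cycles of length $l$ in the contracted multigraph is at most $(WdD)^l$. So the second deletion removes $o(n)$ edges with high probability, and at least $dn/5=2kLn$ edges remain.

There are now no loops or parallel edges between blocks, so any $k-1$ edges at a vertex form a star. The greedy procedure can get stuck only when at most $(k-2)n/2$ edges remain. Since $(k-1)Ln+(k-2)n/2<2kLn$, it finds $m$ stars.

**The planted case: the outcome is likely.** As a function of the hidden labels, choose a block-preserving permutation $\varphi$ that maximizes the number of vertices with $u(\varphi(a))=x_a$. Call the other vertices *displaced*.

If a block has $Z_v$ vertices of label $v$, it has $\sum_v(Z_v-c)_+$ displaced vertices. Each $Z_v$ has mean $c$ and variance at most $c$, so $\mathbb E(Z_v-c)_+\le\sqrt c/2$. By the law of large numbers, with high probability at most $(1+o(1))n/(2d)$ vertices are displaced, and every label occurs $(1+o(1))n/D$ times.

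Condition on such labels. Call an edge $\{a,b\}$ *bad* if it has a displaced endpoint or if $A(x_a,x_b)=0$. Every vertex has expected degree $(1+o(1))d$, so the expected number of bad edges is at most
$$(1/2+o(1))n+\eta dn/2=(3/4+o(1))n.$$
The edges are conditionally independent, so with high probability at most $n$ are bad. The quantity $c/M(u(\varphi(a)),u(\varphi(b)))$ is at most $2dW$ for every edge, and at most $2cr$ for an edge that is not bad.

Consider the following execution of the schedule. The first shuffle equals $\varphi$. For each $t$, only the event with tuple $(\varphi(a_{t,1}),\dots,\varphi(a_{t,k}))$ applies its cycle, which is $\varphi\tau_t\varphi^{-1}$. The last shuffle equals $\varphi^{-1}$. This execution ends in $y$.

Each of the two shuffles has probability $(W!)^{-n/W}\ge W^{-n}$. For each $t$, the probability that no other cycle is applied is at least $1/2$. Hence
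$$\begin{aligned}-\log P(y)&\le2n\log W+m\log(4W)+(k-1)m\log(2cr)+n\log(2dW)\\&=(L+3)\,n\log W+C_1n,\end{aligned}$$
where $C_1$ does not depend on $D$.

Our choice of $L$ gives $(k-\varepsilon)(L+3)\le(k-5\varepsilon/6)L$. For $D$ large, we also have $kC_1+C\le(\varepsilon/6)L\log W$. The filter's expected loss on $y$ is then at most $(k-2\varepsilon/3)\,m\log W$. By Markov's inequality, each run has loss at most $\theta$ with probability at least $\varepsilon/(6k)$. The test therefore accepts with probability $1-o(1)$, contradicting Hypothesis 6. ∎

## Appendix B: Proof of Theorem 9

Suppose that a polynomial-time filter is $(2-\varepsilon)$-competitive on average, with $\varepsilon\in(0,1)$ rational. Take $\gamma=\varepsilon/16$, and let $r$ and $g$ be as in Section 5.2. Set
$$d=\lceil32/\varepsilon\rceil,\quad T=Ng^2,\quad p=\frac d{rT},\quad K=\Big\lfloor\frac g{2d}\Big\rfloor,\quad\theta=(2-\varepsilon/2)\,dN\log N.$$

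**The schedule.** The schedule $S(\Gamma)$ has $n=2N$ tracks $(v,0)$ and $(v,1)$, where $v$ is a vertex of $\Gamma$. The second coordinate is the *side*. The schedule first shuffles each side uniformly and then performs $T$ rounds. In a round, for each ordered pair $(v,v')$ of adjacent vertices, it swaps tracks $(v,0)$ and $(v',1)$ with probability $p$. We say that a swap *fires* when it is applied. After each round, every identity reports its side.

**The test.** We use $G$ to simulate $K$ runs on *slots* $(a,0)$ and $(a,1)$, where $a$ is a vertex of $G$. Put the edges of $G$ in a uniformly random order, and orient each one uniformly at random.

Let $\nu$ be the law of a random subset of $[K]\times[T]\times\{+,-\}$ that contains each element independently with probability $p$. Independently give each edge of $G$ a subset $R$, choosing each nonempty $R$ with probability $(r/g)\nu(R)$ and the empty set otherwise. This is a probability distribution because $(r/g)\cdot2KTp\le1$.

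In run $q$, place the identities on the slots of their initial sides by two fresh uniform permutations. In round $t$, go through the edges in order. For an edge oriented $(a,b)$ with set $R$:

- if $(q,t,+)\in R$, swap the occupants of $(a,0)$ and $(b,1)$;
- if $(q,t,-)\in R$, swap the occupants of $(b,0)$ and $(a,1)$.

Record the side of every identity after each round. Give these outcomes and the schedule $S(\Gamma)$ to the filter, with fresh random bits for each run. Accept if some run has loss at most $\theta$.

**The planted case.** Condition on $\Gamma$ and on the hidden bijection $\varphi$ from the vertices of $G$ to those of $\Gamma$. With high probability, $\Gamma$ has $(1+o(1))Nr/2$ edges and maximum degree at most $2r$. Assume this, and identify slot $(a,s)$ with track $(\varphi(a),s)$.

An edge of $\Gamma$ survives in $G$ with probability $g/r$. If we give deleted edges the empty set, the edges of $\Gamma$ therefore receive independent sets with law $\nu$. The orientations do not matter, since $\nu$ is symmetric in the two signs. Thus the initial placements and firings are exactly those of $K$ independent executions of $S(\Gamma)$.

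A simulated run can differ from its execution only through the order of swaps within a round. That order is irrelevant unless two swaps that fire in the same round share a track. In a given execution, this has probability at most
$$T\cdot2N\cdot(2rp)^2=8d^2/g^2=o(1).$$

The outcomes of $S(\Gamma)$ are determined by the two initial permutations and the firings. Since $\log(1/p)=(1+\gamma+o(1))\log N$,
$$\begin{aligned}H(Y)&\le2\log N!+(1+o(1))\,NrT\,p\log(e/p)\\&\le\big(2+d(1+\gamma)+o(1)\big)N\log N\\&\le(1+\varepsilon/8+o(1))\,dN\log N.\end{aligned}$$
The filter's expected loss is therefore at most $(2-3\varepsilon/4+o(1))\,dN\log N$. By Markov's inequality, its loss is at most $\theta$ with probability at least $\varepsilon/8-o(1)$.

Hence each execution, independently and with probability at least $\varepsilon/10$, has loss at most $\theta$ and no overlapping swaps within a round. Since $K\to\infty$, the test accepts with probability $1-o(1)$.

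**The null case.** Fix one run, and condition on $\Gamma$, the filter's random bits and the initial placement. Call an unordered pair of vertices *active* if it is an edge of $G$ that fires in this run. Pairs are active independently, each with probability
$$\frac rN\big(1-(1-p)^{2T}\big)=(1+o(1))\frac{2d}N.$$
So the number $m$ of active pairs lies within $(1\pm\varepsilon/16)dN$, except with probability $O(1/N)$.

The expected number of firings that share their round with another firing is at most
$$T\big((Nrp)^2+Nrp^2\big)=O(N/g^2).$$
By Markov's inequality, there are at most $\varepsilon dN/16$ of them, except with probability $O(g^{-2})$.

Call a round *fresh* if exactly one swap fires in it and the pair responsible has not fired earlier in the run. Except with probability $O(g^{-2})$, we have $m\le2dN$, and at least $m'=(1-\varepsilon/8)dN$ rounds are fresh.

Now condition on the *pattern* of the run. This consists of $m$ and, for the active pairs in their order, the rounds and signs of their firings. It does not include the vertices of the pairs, but it does determine which rounds are fresh. Assume it satisfies the two bounds above. By symmetry, the active pairs then form a uniformly random list of $m$ distinct pairs, with independent uniform orientations.

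Expose each pair when it first fires. Just before a fresh round, the exposed pairs determine the occupant of every slot. The new oriented pair is uniform over at least $N(N-1)-2m\ge N^2/2$ possibilities. Different possibilities make different pairs of identities change sides, so they give different outcomes for the round.

Every fixed outcome sequence therefore has conditional probability at most $(N^2/2)^{-m'}$. By (A.1), the conditional probability of a loss at most $\theta$ is at most
$$e^\theta(N^2/2)^{-m'}=\exp\big(-(\varepsilon/4-o(1))\,dN\log N\big).$$

Each run thus causes acceptance with probability $O(g^{-2})$. There are $K\le g$ runs, so the test accepts with probability $o(1)$. Together with the planted case, this contradicts Hypothesis 8. ∎
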